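\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dz}{\,\frac{\mathrm{d}^{2M}z}{\pi^M}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Uncertainty relations with quantum memory for the Wehrl entropy from strong subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of De Palma's two optimal uncertainty relations with quantum memory for the Wehrl entropy.
The first bounds the conditional Wehrl entropy from below in terms of the conditional von Neumann entropy.
The second bounds from below the sum of the Wehrl entropies conditioned on two different memories.
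The hypotheses are the original ones: the measured system has finitely many modes and finite average energy, and each memory has finite entropy.
The original proof rests on the conditional Entropy Power Inequality, and hence on the quantum Fisher information and the heat semigroup.
We need none of these.
We apply strong subadditivity to a beam of light split into equal parts, and place the resulting inequality inside an interferometer fed with thermal light.
\end{abstract}

\section{Introduction}
An uncertainty relation with quantum memory limits how well the outcome of a measurement can be predicted by observers who are entangled with the measured system \cite{berta,coles}.
For the heterodyne measurement of a system $A$ of $M$ bosonic modes, the entropy of the outcome $Z$ is the Wehrl entropy \cite{wehrl}.
Without memory its minimum is $M$, as shown by Lieb \cite{lieb78}.

The scenario with memory was settled by De Palma \cite{depalma}.
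If $A$ has finite average energy and the memories $B$ and $C$ have finite entropy, then
\begin{equation}\label{eq:intro}
S(Z|B)\ge M\ln\left(\exp\frac{S(A|B)}{M}+1\right)\;,\qquad S(Z|B)+S(Z|C)\ge M\ln4\;,
\end{equation}
and both bounds are optimal.
The proof in \cite{depalma} compares the measurement with a quantum-limited amplifier, and then invokes the conditional Entropy Power Inequality of De Palma and Trevisan \cite{cepi}.
Most of the work lies in this last step.
It requires a conditional Fisher information and a regularity theorem to define it, a de Bruijn identity, a Stam inequality, and the long-time asymptotics of the conditional entropy under the heat semigroup \cite[Secs.~3--6]{cepi}.
The later generalizations \cite{gssa,falco} use the same method, and we know of no earlier proof of \eqref{eq:intro} that avoids it.

In this paper, we prove the bipartite relation (Theorem~\ref{thm:bi}) and the tripartite relation (Theorem~\ref{thm:tri}) under the same hypotheses, using only textbook properties of the entropy.
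No entropy is differentiated, and no continuity of the entropy is needed: limits are taken only in explicit scalar functions.

The starting point is that an attenuator of rational transmissivity $\lambda$ has output conditional entropy at least $\lambda$ times the input one (Lemma~\ref{lem:att}).
This follows in a few lines from strong subadditivity, but it is a linear bound, whereas the first relation in \eqref{eq:intro} is not.
The key ingredient is a circuit that closes this gap.
We squeeze $A$ together with a very hot thermal state, attenuate one of the two outputs, and then squeeze in the opposite direction.
The second squeezing is tuned so that the thermal noise cancels exactly in one output, which is left as a quantum-limited amplification of $A$.
The linear bound for the attenuator in the middle then yields the tangent of slope $\lambda$ to the first bound in \eqref{eq:intro}.

This use of the circuit is our contribution, and the other ingredients have precedents.
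Two squeezers in sequence form the $SU(1,1)$ interferometer of \cite{yurke}.
The statement of Lemma~\ref{lem:att} is a special case of \cite[Theorem~6]{cepi}.
Our proof of it combines Han's argument \cite{han} with the equal splitting of a beam used by Giovannetti et al.\ \cite[Appendix~D]{gglms}; without memory, concavity of the entropy in the transmissivity was shown by a different method in \cite{lupu}.
The upper bound in Lemma~\ref{lem:amp} and its proof by the Berezin--Lieb argument \cite{berezin,lieb73} are those of \cite[Sec.~3]{depalma}, while the lower bound adds a memory to an argument of \cite[Sec.~IV]{gglms}.
Replacing an entropy power bound with its tangents goes back to \cite{lieb78}.
The deduction of the tripartite relation from the bipartite one and the optimal states are from \cite{depalma}.
We prove all these steps in full.

Section~\ref{sec:GQS} fixes the notation and lists the standard facts that we use.
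Section~\ref{sec:lemmas} contains the two lemmas.
Sections~\ref{sec:bi} and~\ref{sec:tri} prove the two uncertainty relations, and Section~\ref{sec:opt} verifies that they are optimal.

\section{Gaussian quantum systems}\label{sec:GQS}
The material of this section is standard, see e.g.\ \cite{holevo}.
All Hilbert spaces are separable, and all Gaussian quantum systems have $M$ modes.
The ladder operators of a system $A$ are $\hat a_1,\ldots,\hat a_M$, and similarly for the other letters.
Linear relations between ladder operators hold mode by mode, so we omit the index.
The system $A$ has finite average energy if $\sum_i\hat a_i^\dag\hat a_i$ has finite expectation value.

\subsection{Coherent and thermal states}
For $\z\in\mathbb{C}^M$, let $\hat D(\z)=\exp\sum_i(z_i\hat a_i^\dag-\bar z_i\hat a_i)$ be the displacement operator and $|\z\rangle=\hat D(\z)|\mathbf{0}\rangle$ the coherent state. We have
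\begin{equation}\label{eq:coh}
\langle\z|\z'\rangle=\e^{\bar\z\cdot\z'-\frac12|\z|^2-\frac12|\z'|^2}\;,\qquad \int_{\mathbb{C}^M}|\z\rangle\langle\z|\dz=\hat{\mathbb{I}}\;.
\end{equation}
The thermal state $\hat\omega_N$ with $N\ge0$ average photons per mode satisfies
\begin{equation}\label{eq:thermal}
\Tr\left[\hat D(\z)\,\hat\omega_N\,\hat D(\z)^\dag\,\hat D(\bxi)\right]=\e^{-\left(N+\frac12\right)|\bxi|^2+\bxi\cdot\bar\z-\bar\bxi\cdot\z}\;,
\end{equation}
and $\hat\omega_0$ is the vacuum. The entropy of $\hat\omega_N$ is $Mg(N)$, where
\begin{equation}\label{eq:g}
g(x)=(x+1)\ln(x+1)-x\ln x=1+\ln x+o(1)\qquad\text{for }x\to\infty\;.
\end{equation}

\subsection{The heterodyne measurement}
The heterodyne measurement is the POVM given by the integral in \eqref{eq:coh}.
When it is performed on the system $A$ of a state $\hat\rho_{AB}$, the outcome $Z$ and the memory $B$ are described by the operator-valued density $\hat\rho_B(\z)=\langle\z|\hat\rho_{AB}|\z\rangle$.
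The conditional Wehrl entropy is
\begin{equation}\label{eq:defZB}
S(Z|B)=S(ZB)-S(B)\;,\qquad S(ZB)=-\int_{\mathbb{C}^M}\Tr\left[\hat\rho_B(\z)\ln\hat\rho_B(\z)\right]\dz\;.
\end{equation}
The state $\hat\rho_{AB}$ is determined by its characteristic function $\bxi\mapsto\Tr_A[\hat\rho_{AB}\hat D(\bxi)]$.
Writing $\hat D(\bxi)$ in antinormal order gives
\begin{equation}\label{eq:fourier}
\Tr_A\left[\hat\rho_{AB}\,\hat D(\bxi)\right]=\e^{\frac12|\bxi|^2}\int_{\mathbb{C}^M}\e^{\bxi\cdot\bar\z-\bar\bxi\cdot\z}\,\hat\rho_B(\z)\dz\;.
\end{equation}

\subsection{The attenuator and the amplifier}
The attenuator of transmissivity $0<\lambda<1$ mixes its input $X$ with a system $E$ in the vacuum state.
Its output $Y$ has ladder operators
\begin{equation}\label{eq:att}
\hat y=\sqrt\lambda\,\hat x+\sqrt{1-\lambda}\,\hat e\;.
\end{equation}
Equivalently, $Y$ is the first output of the isometry $\hat T_\lambda:|\z\rangle\mapsto|\sqrt\lambda\,\z\rangle\otimes|\sqrt{1-\lambda}\,\z\rangle$.

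The squeezing with parameter $-1<t<1$ is the unitary operator that maps two systems $A,W$ to the two systems $P,X$ with
\begin{equation}\label{eq:sq}
\hat p=\frac{\hat a+t\,\hat w^\dag}{\sqrt{1-t^2}}\;,\qquad\hat x=\frac{\hat w+t\,\hat a^\dag}{\sqrt{1-t^2}}\;.
\end{equation}
Thus $\hat p=\sqrt\kappa\,\hat a\pm\sqrt{\kappa-1}\,\hat w^\dag$ with $\kappa=1/(1-t^2)$.
When $W$ is an independent system in the state $\hat\omega_N$, the channel $A\to P$ is the amplifier with gain $\kappa$ and noise $N$.
It is called quantum-limited if $N=0$.

\subsection{Entropy inequalities}
We write $S(X|R)=S(XR)-S(R)$, and use the following three facts.
\begin{itemize}
\item \emph{Maximum entropy.} A Gaussian quantum system $X$ with $N$ average photons per mode satisfies $S(X)\le Mg(N)$, whatever its state.
\item \emph{Strong subadditivity} \cite{ssa}. If $X$, $R$ and $R'$ have finite entropy, then $S(X|RR')\le S(X|R)\le S(X)$.
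\item \emph{Data processing} \cite{uhlmann}. The mutual information of two systems, quantum or classical, does not increase when a channel acts on one of them.
\end{itemize}
For a classical variable $Z$ and a quantum system $B$ with finite entropy, the mutual information is $I(Z:B)=S(B)-S(B|Z)\in[0,S(B)]$, where $S(B|Z)$ is the average entropy of the conditional states of $B$.
If $Z$ is the heterodyne outcome of a system with finite average energy, it has finite second moments and density at most $1$.
Hence $S(Z)$ is finite, and so is $S(Z|B)=S(Z)-I(Z:B)$.
Every Gaussian quantum system below has finite average energy and every memory has finite entropy, so all the entropies that appear are finite.

\section{Entropy bounds for the attenuator and the amplifier}\label{sec:lemmas}
\begin{lemma}[attenuator]\label{lem:att}
Let $\hat\rho_{XR}$ be a state in which the Gaussian quantum system $X$ has finite average energy and $R$ has finite entropy.
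Let $Y$ be obtained from $X$ by the attenuator of rational transmissivity $0<\lambda<1$. Then,
\begin{equation}
S(Y|R)\ge\lambda\,S(X|R)\;.
\end{equation}
\end{lemma}
\begin{proof}
Write $\lambda=k/n$.
By \eqref{eq:coh}, the map $\hat J_n:|\z\rangle\mapsto|\z/\sqrt n\rangle^{\otimes n}$ extends to an isometry.
It splits $X$ into systems $X_1,\ldots,X_n$, each with a fraction $1/n$ of the energy, and their joint state with $R$ is invariant under permutations of the $X_j$.
Let $d_j=S(X_j|X_1\ldots X_{j-1}R)$.
Strong subadditivity and the symmetry give
\begin{equation}
d_{j+1}\le S(X_{j+1}|X_2\ldots X_jR)=d_j\;.
\end{equation}
Acting on coherent states shows that $\hat J_n=(\hat J_k\otimes\hat J_{n-k})\,\hat T_\lambda$, so $X_1\ldots X_k$ is an isometric image of $Y$. Therefore,
\[
S(Y|R)=\sum_{j=1}^kd_j\ge\frac kn\sum_{j=1}^nd_j=\lambda\,S(X|R)\;.\qedhere
\]
\end{proof}

\begin{lemma}[amplifier]\label{lem:amp}
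Let $\hat\rho_{AB}$ be a state in which the Gaussian quantum system $A$ has finite average energy and $B$ has finite entropy, and let $Z$ be the heterodyne outcome of $A$.
Let $P$ be obtained from $A$ by the amplifier with gain $\kappa>1$ and noise $N$. Then,
\begin{align}
S(P|B)&\le S(Z|B)+M\ln\kappa&&\text{if }N=0\;,\label{eq:upper}\\
S(P|B)&\ge M\,g\big((\kappa-1)N-1\big)&&\text{if }(\kappa-1)N\ge1\;.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Set $N'=(\kappa-1)N-1$.
From \eqref{eq:sq}, \eqref{eq:thermal} and \eqref{eq:fourier},
\begin{align}
\Tr_P\left[\hat\rho_{PB}\,\hat D(\bxi)\right]&=\e^{-(\kappa-1)\left(N+\frac12\right)|\bxi|^2}\,\Tr_A\left[\hat\rho_{AB}\,\hat D(\sqrt\kappa\,\bxi)\right]\nonumber\\
&=\e^{-\left(N'+\frac12\right)|\bxi|^2}\int_{\mathbb{C}^M}\e^{\sqrt\kappa\,(\bxi\cdot\bar\z-\bar\bxi\cdot\z)}\,\hat\rho_B(\z)\dz\;.\label{eq:char}
\end{align}

If $N=0$, then $N'=-1$.
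Comparing \eqref{eq:char} with \eqref{eq:fourier} for $\hat\rho_{PB}$, we get
\begin{equation}
\langle\z|\hat\rho_{PB}|\z\rangle=\kappa^{-M}\hat\rho_B(\z/\sqrt\kappa)\;.
\end{equation}
Let $f(x)=-x\ln x$.
Jensen's inequality gives $\langle\phi|f(\hat\rho_{PB})|\phi\rangle\le f(\langle\phi|\hat\rho_{PB}|\phi\rangle)$ for any unit vector $|\phi\rangle$.
We take $|\phi\rangle=|\z\rangle\otimes|b\rangle$, sum over an orthonormal basis of eigenvectors $|b\rangle$ of $\langle\z|\hat\rho_{PB}|\z\rangle$, and integrate over $\z$:
\begin{equation}
S(PB)\le\int_{\mathbb{C}^M}\Tr\,f\left(\kappa^{-M}\hat\rho_B(\z/\sqrt\kappa)\right)\dz=S(ZB)+M\ln\kappa\;.
\end{equation}
This is \eqref{eq:upper}.

If $N'\ge0$, comparing \eqref{eq:char} with \eqref{eq:thermal} gives instead
\begin{equation}
\hat\rho_{PB}=\int_{\mathbb{C}^M}\hat D(\sqrt\kappa\,\z)\,\hat\omega_{N'}\,\hat D(\sqrt\kappa\,\z)^\dag\otimes\hat\rho_B(\z)\dz\;.
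\end{equation}
Thus $P$ and $B$ can be prepared independently from $Z$, with $P$ in a state of entropy $Mg(N')$ for every value of $Z$.
By data processing,
\begin{equation}
S(P)-S(P|B)=I(P:B)\le I(P:Z)=S(P)-Mg(N')\;,
\end{equation}
which is \eqref{eq:lower}.
\end{proof}

\section{Bipartite uncertainty relation with quantum memory}\label{sec:bi}
\begin{theorem}[bipartite relation \cite{depalma}]\label{thm:bi}
Consider a state $\hat\rho_{AB}$ of an $M$-mode Gaussian quantum system $A$ with finite average energy and of any quantum system $B$ with finite entropy.
The outcome $Z$ of the heterodyne measurement of $A$ satisfies
\begin{equation}\label{eq:bi}
S(Z|B)\ge M\ln\left(\exp\frac{S(A|B)}{M}+1\right)\ge0\;.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:bi}}
Let $h(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$.
For any real $x$, the continuous function $\lambda\mapsto\lambda x+h(\lambda)$ takes the value $\ln(\e^x+1)$ at $\lambda=\e^x/(\e^x+1)$.
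It is then sufficient to prove that
\begin{equation}\label{eq:linear}
S(Z|B)\ge\lambda\,S(A|B)+M\,h(\lambda)\qquad\text{for every rational }0<\lambda<1\;.
\end{equation}
Fix such a $\lambda$ and a number $0<s<1$, and set
\begin{equation}
t=s\sqrt\lambda\;,\qquad\mu=\frac{t^2}{1-t^2}\;,\qquad\kappa=\frac{1-t^2}{1-s^2}=1+\frac{s^2(1-\lambda)}{1-s^2}\;.
\end{equation}

\paragraph{The circuit.}
Add an independent system $W$ in the thermal state $\hat\omega_N$ with $N\ge1/\mu$, and perform three operations:
\begin{equation}
(A,W)\xrightarrow{\ \text{squeezing }t\ }(P,X)\xrightarrow{\ \text{attenuator }\lambda\text{ on }X\ }(P,Y)\xrightarrow{\ \text{squeezing }-s\ }(U,V)\;.
\end{equation}
Here $\hat p$, $\hat x$ and $\hat y$ are given by \eqref{eq:sq} and \eqref{eq:att}.
Since $s\,\hat y^\dag=t\,\hat x^\dag+s\sqrt{1-\lambda}\,\hat e^\dag$ and $\hat p-t\,\hat x^\dag=\sqrt{1-t^2}\,\hat a$, the thermal system drops out of the first output:
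\begin{equation}\label{eq:u}
\hat u=\frac{\hat p-s\,\hat y^\dag}{\sqrt{1-s^2}}=\sqrt\kappa\,\hat a-\sqrt{\kappa-1}\,\hat e^\dag\;.
\end{equation}
Hence $U$ is obtained from $A$ by the quantum-limited amplifier with gain $\kappa$.
In the second output $\hat v=(\hat y-s\,\hat p^\dag)/\sqrt{1-s^2}$, the coefficient of $\hat w$ is
\begin{equation}
\frac{\sqrt\lambda-s\,t}{\sqrt{(1-s^2)(1-t^2)}}=\sqrt{\frac\lambda\kappa}\;,
\end{equation}
and the remaining terms are multiples of $\hat a^\dag$ and $\hat e$.
Since $\hat w$ has zero mean and $W$ is independent of $AE$, the system $V$ has $\lambda N/\kappa+c$ average photons per mode, where $c$ is finite and does not depend on $N$.

\paragraph{The entropy inequality.}
Lemma~\ref{lem:att} with $R=PB$ gives $\lambda\,S(X|PB)\le S(Y|PB)$.
Adding $S(P|B)$ to both sides, and using that the last squeezing is unitary, we get
\begin{equation}\label{eq:key}
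\lambda\,S(PX|B)+(1-\lambda)\,S(P|B)\le S(PY|B)=S(UV|B)\le S(U|B)+S(V)\;.
\end{equation}
The four outer terms satisfy
\begin{align*}
S(PX|B)&=S(A|B)+Mg(N)&&\text{since the first squeezing is unitary,}\\
S(P|B)&\ge Mg(\mu N-1)&&\text{by \eqref{eq:lower} with gain $1+\mu$,}\\
S(U|B)&\le S(Z|B)+M\ln\kappa&&\text{by \eqref{eq:u} and \eqref{eq:upper},}\\
S(V)&\le Mg(\lambda N/\kappa+c)&&\text{by the maximum entropy bound.}
\end{align*}
We substitute them in \eqref{eq:key}, subtract $Mg(N)$ from both sides and let $N\to\infty$.
By \eqref{eq:g},
\begin{equation}\label{eq:limit}
\lambda\,S(A|B)+(1-\lambda)\,M\ln\mu\le S(Z|B)+M\ln\kappa+M\ln\frac\lambda\kappa=S(Z|B)+M\ln\lambda\;.
\end{equation}
For $s\to1$ we have $\mu\to\lambda/(1-\lambda)$, and \eqref{eq:limit} becomes \eqref{eq:linear}.\qed

\begin{remark}
The same computation proves the case of the conditional Entropy Power Inequality that is invoked in \cite{depalma}, in which the second input is the vacuum.
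For fixed $\lambda$, the gain $\kappa$ takes every value in $(1,\infty)$ as $s$ varies, and $\mu=\frac{\lambda(\kappa-1)}{(1-\lambda)\kappa}$.
If the term $S(U|B)$ is kept in \eqref{eq:key}, the limit $N\to\infty$ gives
\begin{equation}
S(U|B)\ge\lambda\left(S(A|B)+M\ln\kappa\right)+(1-\lambda)\,M\ln(\kappa-1)+M\,h(\lambda)\;.
\end{equation}
The supremum of the right-hand side over $\lambda$ is $M\ln\left(\kappa\,\e^{S(A|B)/M}+\kappa-1\right)$.
We make no claim about the inequality of \cite{cepi} for two arbitrary inputs.
\end{remark}

\section{Tripartite uncertainty relation with quantum memory}\label{sec:tri}
\begin{theorem}[tripartite relation \cite{depalma}]\label{thm:tri}
Consider a state $\hat\rho_{ABC}$ of an $M$-mode Gaussian quantum system $A$ with finite average energy and of any quantum systems $B$ and $C$ with finite entropy.
The outcome $Z$ of the heterodyne measurement of $A$ satisfies
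\begin{equation}\label{eq:tri}
S(Z|B)+S(Z|C)\ge M\ln4\;.
\end{equation}
\end{theorem}
\begin{proof}
Let $|\psi\rangle_{ABCR}$ purify $\hat\rho_{ABC}$, so that $S(CR)=S(AB)<\infty$.
The operators $\hat\rho_B(\z)$ and $\hat\rho_{CR}(\z)$ are the two marginals of the vector $\langle\z|\psi\rangle$.
They have the same nonzero eigenvalues, hence $S(ZCR)=S(ZB)$.
By data processing,
\begin{equation}
S(Z|C)\ge S(Z|CR)=S(ZB)-S(AB)=S(Z|B)-S(A|B)\;.
\end{equation}
The left-hand side of \eqref{eq:tri} is then at least $2S(Z|B)-S(A|B)$, which is at least $M\ln4$ by \eqref{eq:linear} with $\lambda=1/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:tri} needs Lemma~\ref{lem:att} only for $\lambda=1/2$, where its proof is the single inequality $S(X_1X_2|R)\le S(X_1|R)+S(X_2|R)$.
\end{remark}

\section{Optimality of the two relations}\label{sec:opt}
\begin{theorem}[optimality \cite{depalma}]\label{thm:opt}
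For any $\sigma\in\mathbb{R}$ there is a sequence of pure quantum Gaussian states of three $M$-mode systems $A$, $B$, $C$ along which
\begin{equation}
S(A|B)\to\sigma\;,\quad S(Z|B)\to M\ln\left(\e^{\sigma/M}+1\right)\;,\quad S(Z|C)\to M\ln\left(\e^{-\sigma/M}+1\right)\;.
\end{equation}
This sequence asymptotically saturates the first inequality in \eqref{eq:bi} and, for $\sigma=0$, also \eqref{eq:tri}.
\end{theorem}
\begin{proof}
Let $\eta=1/(\e^{\sigma/M}+1)$.
Prepare $AA'$ in $M$ copies of the two-mode squeezed vacuum, which in the Fock basis reads
\begin{equation}
\frac1{\sqrt{N+1}}\sum_{n=0}^\infty\left(\frac N{N+1}\right)^{n/2}|n\rangle\otimes|n\rangle\;,
\end{equation}
and split $A'$ into $B$ and $C$ with $\hat T_\eta$.
The resulting state is pure and Gaussian.
Its marginals on $A$, $B$ and $C$ are thermal, with $N$, $\eta N$ and $(1-\eta)N$ photons per mode.
The outcome $Z$ has density $(N+1)^{-M}\e^{-|\z|^2/(N+1)}$.
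Given $Z$, the system $A'$ is in a coherent state, and therefore so are $B$ and $C$.
It follows that
\begin{gather}
S(ZB)=S(ZC)=S(Z)=M+M\ln(N+1)\;,\nonumber\\
S(B)=Mg(\eta N)\;,\qquad S(AB)=S(C)=Mg\big((1-\eta)N\big)\;.
\end{gather}
By \eqref{eq:g}, for $N\to\infty$ the entropies $S(A|B)$, $S(Z|B)$ and $S(Z|C)$ tend to $M\ln\frac{1-\eta}\eta$, $-M\ln\eta$ and $-M\ln(1-\eta)$, which are the stated limits.
\end{proof}

\end{document}
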